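\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}

\title{A Simpler Proof of Para-PSPACE-Completeness\\
for \ALC{} with Nearly Acyclic TBoxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concept satisfiability for the description logic \ALC{} is PSPACE-complete
under acyclic TBoxes and EXPTIME-complete under general TBoxes. De Haan
showed that under the union of an acyclic and a general TBox it is
para-PSPACE-complete, when the parameter~$k$ is the number of concepts
impacted by the general TBox. His upper bound analyzes a tableau algorithm
with blocking.

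We prove the upper bound from the semantics alone, by one lemma about bit
vectors. The proof needs no normal form, no tableau calculus, no blocking and
no analysis of branch lengths. It gives a deterministic algorithm that uses
$2^k+n^{O(1)}$ bits of space on inputs of size~$n$. The lower bound is, as
before, the classical hardness result for empty TBoxes.
\end{abstract}

\section{Introduction}

An ontology may consist of many acyclic definitions and only a few general
axioms. Classical complexity theory treats it like any other general TBox.
Parameterized complexity lets us ask whether the extra cost of reasoning can
be charged to the few general axioms alone.

De Haan~\cite{DeHaan18} answered this question for \ALC{} in the first of
three case studies. He showed that concept satisfiability is
para-PSPACE-complete when parameterized by the number of concepts that the
general axioms \emph{impact}, that is, mention directly or through
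definitions~\cite[Theorem~4]{DeHaan18}. We take this as the main theorem of
that paper. Its other results are independent of this one, and we do not
revisit them.

The proof in~\cite{DeHaan18} is the only earlier one that we know of. It puts
the definitions in negation normal form and runs the tableau algorithm with
unfolding and subset blocking (see~\cite{BaaderSattler01}). Beyond polynomial
depth, node labels contain only impacted concepts, so blocking bounds the
length of every branch. This fact about deep nodes and the correctness of the
tableau algorithm are both left to the reader.

In this paper we remove the need for both steps. We list the subconcepts of
the input from the bottom up, with the $k$ impacted ones first, and describe an
element by its truth values on a prefix of the list. The first $m$ values of an
element can be checked from the first $m-1$ values of its successors. This gives
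a recursion on~$m$, which we stop at $m=k$ by looking up the answer in a table
of $2^k$ bits. The table is chosen beforehand and checked against itself.

The ingredients are classical. Sets of types that supply their own successors
underlie Pratt's elimination method~\cite{Pratt79}. Recursion on ever smaller
sets of formulas goes back to Ladner~\cite{Ladner77}. Closest to our argument
is its textbook version for acyclic TBoxes, which grades types by role
depth~\cite[Section~5.1]{BHLS17}. Similar gradings are used by Pan, Sattler and
Vardi~\cite{PSV06} and by Hladik and Pe\~naloza~\cite{HP06}. What we add is to
place a self-supporting set at the bottom of such a recursion, so that one
definition and one model construction handle both TBoxes.

\paragraph{Outline.}
After recalling the class para-PSPACE, we define the problem, prove the
theorem, and compare the two proofs. We end with a direction for further work.

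\section{Parameterized Complexity Theory}

An instance of a \emph{parameterized problem} has a size~$n$ and a
parameter~$k\in\mathbb{N}$. The problem is in \emph{para-PSPACE} if it is
decidable in space $f(k)\,n^{O(1)}$ for a computable~$f$. Hardness refers to
\emph{fpt-reductions}: many-one reductions that take time $f(k)\,n^{O(1)}$ and
output a parameter of at most~$f(k)$, again for a computable~$f$. We use one
standard fact.

\begin{proposition}[Flum and Grohe~\cite{FlumGrohe03}]\label{prop:slice}
A parameterized problem that is PSPACE-hard under polynomial-time many-one
reductions for one fixed parameter value is para-PSPACE-hard.
\end{proposition}

\section{Concept Satisfiability for \ALC{} with Nearly Acyclic TBoxes}

\subsection{The Description Logic \ALC{}}

\emph{Concepts} are built from atomic concepts, $\top$ and $\bot$ by the
constructors $\neg E$, $E\sqcap F$, $E\sqcup F$, $\exists R.E$ and
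$\forall R.E$, where $R$ is a role. An \emph{interpretation}~$\I$ has a
non-empty domain, a subset $A^{\I}$ of it for each atomic concept~$A$, and a
binary relation $R^{\I}$ on it for each role~$R$. The Boolean constructors have
their usual meaning. An element lies in $(\exists R.E)^{\I}$ if one of its
$R$-successors lies in $E^{\I}$, and in $(\forall R.E)^{\I}$ if all of them do.

A \emph{general TBox} is a finite set of inclusions $E\sqsubseteq F$, each
requiring $E^{\I}\subseteq F^{\I}$. An \emph{acyclic TBox} is a finite set of
definitions $A\equiv E$, each requiring $A^{\I}=E^{\I}$. Here $A$ is atomic and
is defined at most once, and the relation ``$B$ occurs in the definition
of~$A$'' has no cycle. A concept~$C$ is \emph{satisfiable} with respect to a
TBox if $C^{\I}\neq\emptyset$ in some \emph{model} of the TBox, that is, some
$\I$ meeting all its requirements.

\subsection{Classical Complexity Results}

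We cite a single result about \ALC{}, and use it only for the lower bound.

\begin{proposition}[Schmidt-Schau\ss{} and Smolka~\cite{SS91}]\label{prop:hard}
Satisfiability of \ALC{} concepts with respect to the empty TBox is
PSPACE-hard.
\end{proposition}

\subsection{Parameterized Complexity Results}

Fix a concept~$C$, an acyclic TBox~$\T_1$ and a general TBox~$\T_2$, of total
size~$n$. We consider only the roles and atomic concepts that occur in them.
The \emph{parts} of a compound concept are its immediate subconcepts. If
$A\equiv E$ is in~$\T_1$, then $E$ is the only part of~$A$. The concepts
\emph{impacted by~$\T_2$} (with respect to~$\T_1$) form the least set that
contains both sides of each inclusion in~$\T_2$ and is closed under taking
parts. Their number~$k$ is the parameter of~\cite{DeHaan18}.

The part relation has no cycle. Indeed, passing to an immediate subconcept
shortens a concept, so a cycle would have to pass through defined atomic
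concepts, and these would form a cycle in~$\T_1$. We can therefore list all
subconcepts of the input as
\[
  D_1,\dots,D_k,\;D_{k+1},\dots,D_s \qquad (s\le n)
\]
so that every concept comes after its parts. Since the impacted concepts are
closed under parts, we can and do take them to be $D_1,\dots,D_k$.

For $k\le m\le s$, a \emph{row of length~$m$} is a map
$t:\{D_1,\dots,D_m\}\to\{0,1\}$. Let $W$ be a set of rows of length at
least~$m-1$. We say that $W$ \emph{supports}~$t$ if
\begin{enumerate}
\item[(a)] $t(E)\le t(F)$ for every inclusion $E\sqsubseteq F$ in~$\T_2$, and
\item[(b)] there is a set $L$ of at most $m$ pairs $(R,u)$, with $R$ a role and
$u\in W$, such that each equation below holds whenever the concept on its left
is among $D_1,\dots,D_m$:
\begin{align*}
 t(\top)&=1, & t(\bot)&=0,\\
 t(\neg E)&=1-t(E), & t(A)&=t(E)\quad\text{for $A\equiv E$ in $\T_1$},\\
 t(E\sqcup F)&=\max\{t(E),t(F)\}, & t(E\sqcap F)&=\min\{t(E),t(F)\},\\
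 t(\exists R.E)&=\max\{u(E):(R,u)\in L\}, &
 t(\forall R.E)&=\min\{u(E):(R,u)\in L\}.
\end{align*}
\end{enumerate}
Here $\max\emptyset=0$ and $\min\emptyset=1$. The values in~(a) exist because
$m\ge k$, and those in~(b) exist because parts come earlier in the list. The
equations are just the semantics of \ALC{} under~$\T_1$, with $L$ as the set of
outgoing edges.

A \emph{base} is a set $W_k$ of rows of length~$k$ that supports each of its
own members. Given a base, we put
\[
  W_m=\{\,t : t\text{ is a row of length $m$ supported by }W_{m-1}\,\}
  \qquad\text{for } k<m\le s.
\]

\begin{lemma}\label{lem:base}
The concept $C$ is satisfiable with respect to $\T_1\cup\T_2$ if and only if,
for some base~$W_k$, the set $W_s$ contains a row $t$ with $t(C)=1$.
\end{lemma}

\begin{proof}
$(\Rightarrow)$ Take a model in which $C$ is non-empty. Let $t_{x,m}$ be the
row of truth values of $D_1,\dots,D_m$ at the element~$x$, and let $V_m$ be the
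set of these rows as $x$ varies. We claim that $V_\ell$ supports $t_{x,m}$
whenever $\ell\ge m-1$.

For each $\exists R.E$ among $D_1,\dots,D_m$, pick an $R$-successor $y$ of~$x$
that maximizes the truth value of~$E$, provided $x$ has an $R$-successor, and
put $(R,t_{y,\ell})$ in~$L$. Do the same for each $\forall R.E$, minimizing
instead. Every pair in~$L$ comes from an edge leaving~$x$, and each extreme
value is attained in~$L$, so the last two equations of~(b) hold. The other
equations and~(a) hold at every element of a model. This proves the claim.

With $\ell=m=k$, the claim says that $W_k:=V_k$ is a base. With $\ell=m-1$, it
gives $V_m\subseteq W_m$ by induction on~$m$, since enlarging a set preserves
support. For any $x$ satisfying~$C$, the row $t_{x,s}$ is as required.

$(\Leftarrow)$ Define $\I$ on the non-empty domain $W_k\cup\dots\cup W_s$.
Each row $t$ in it is supported by a subset of the domain. Fix a corresponding
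set~$L_t$ as in~(b), and let $R^{\I}=\{(t,u):(R,u)\in L_t\}$. If $A$ has no
definition, let $A^{\I}$ consist of the rows $t$ for which $t(A)$ exists and
equals~$1$. Interpret the remaining atomic concepts by their definitions, in
list order. Then $\I$ is a model of~$\T_1$. We show by induction on~$i$ that
\begin{equation}
  t\in D_i^{\I}\iff t(D_i)=1
  \qquad\text{for all $t$ in the domain of length at least $i$.}
  \tag{$*$}
\end{equation}
If $D_i$ is atomic and has no definition, this holds by construction.
Otherwise, an equation in~(b) computes $t(D_i)$ from the values of earlier
concepts at $t$ or at its successors. These rows have length at least $i-1$, so
by induction the values used are the truth values in~$\I$. The same equation
computes the truth value of $D_i$ at~$t$, which proves~$(*)$.

Every row has length at least~$k$, so $(*)$ and~(a) show that $\I$ is a model
of~$\T_2$. Finally, $(*)$ places the given row of $W_s$ in~$C^{\I}$.
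\end{proof}

\begin{theorem}[cf.~{\cite[Theorem~4]{DeHaan18}}]\label{thm:main}
Given an \ALC{} concept~$C$, an acyclic TBox~$\T_1$ and a general TBox~$\T_2$,
let $k$ be the number of concepts impacted by~$\T_2$ with respect to~$\T_1$.
With parameter~$k$, deciding whether $C$ is satisfiable with respect to
$\T_1\cup\T_2$ is para-PSPACE-complete. On inputs of size~$n$, it can be done
deterministically with $2^k+n^{O(1)}$ bits of space.
\end{theorem}

\begin{proof}
Empty TBoxes give $k=0$, so hardness follows from
Propositions~\ref{prop:slice} and~\ref{prop:hard}.

For the upper bound, compute the list $D_1,\dots,D_s$ in polynomial time and
test the condition of Lemma~\ref{lem:base} by exhaustive search. Run through
all sets $W_k$ of rows of length~$k$, reusing one table of $2^k$ bits. For
each, test whether it supports all its members, and whether some row $t$ of
length~$s$ with $t(C)=1$ lies in~$W_s$. Accept if some table passes both tests.

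To test whether $W_\ell$ supports a row, check~(a) and run through all
candidates for~$L$. For each, check the equations and test its rows for
membership in~$W_\ell$, one at a time. For $\ell=k$ a membership test is a table
lookup. For $\ell>k$ it is a recursive test of support by~$W_{\ell-1}$. The
recursion has depth at most~$s+1$, and each call stores one row, one set~$L$
and a position in~$L$, which take $O(s^2)$ bits. So everything except the table
fits in space $n^{O(1)}$.
\end{proof}

\subsection{Interpretation of the Results}

Table~\ref{tab:compare} compares the two proofs of the upper bound. General
axioms can force infinite role paths. A tableau algorithm has to discover where
such a path may be closed into a cycle, and its analysis has to show that doing
so is sound and happens early enough. In the model built for
Lemma~\ref{lem:base}, every edge that starts outside the base leads to a
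shorter row. All cycles thus lie in the base, which is fixed before the
recursion starts, and there is nothing to discover. The space bound is sharper
as a by-product, although the complexity class is the same.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & \textit{proof in~\cite{DeHaan18}} & \textit{proof above}\\
\midrule
preparation & negation normal form & ordering the subconcepts\\
correctness & tableau with unfolding and blocking & Lemma~\ref{lem:base}\\
termination & analysis of deep labels, pigeonhole & each call drops one bit\\
depth & $2^k\cdot n^{O(1)}$ & at most $n+1$\\
space & $2^k\cdot n^{O(1)}$, nondeterministic & $2^k+n^{O(1)}$, deterministic\\
\bottomrule
\end{tabular}
\caption{The two proofs of membership in para-PSPACE.}
\label{tab:compare}
\end{table}

\section{Directions for Future Research}

De Haan observes that membership in para-PSPACE permits the use of solvers for
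quantified Boolean formulas. The condition of Lemma~\ref{lem:base} already has
the shape of such a formula, with an outer existential block for the table and
nested quantifiers for the sets~$L$ and their rows. Encodings of a similar kind
have been studied for the modal logic~K without global axioms~\cite{PSV06}. We
have not tested whether this one is practical for small~$k$.

\section{Conclusion}

We reproved that \ALC{} concept satisfiability under an acyclic and a general
TBox is para-PSPACE-complete in the number of impacted concepts. Once these
concepts are listed first, the upper bound follows from one characterization of
satisfiability and exhaustive search.

\end{document}
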